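# The Price of Convexity in Sparse Signal Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A non-convex penalty can be designed so that the regularized least-squares objective remains convex. This paper determines how sparse the minimizer of such an objective can be, in the worst case over dictionaries and data. Suppose the data lie within distance ε of a combination of k of the N columns, and the residual must not exceed Cε for a fixed C > 1. For every dictionary, we construct a convexity-preserving penalty whose unique minimizer has O(k³ log² N) non-zero entries. No incoherence or conditioning is assumed, but the penalty is not claimed to be efficiently computable. Both exponents are optimal. For every η > 0, if N is at least a sufficiently large power of 2k, there is a tight frame for which no convexity-preserving penalty can guarantee, for all its minimizers, fewer than a constant times (k³ log² N)^(1−η) non-zero entries. The lower bound needs no complexity assumption.**

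***Index Terms*—sparse approximation, non-separable regularization, convex function, tight frame, power diagram**

## I. Introduction

Many signal processing methods approximate a vector $y\in\mathbb R^M$ by a few columns of a matrix $A\in\mathbb R^{M\times N}$. The smallest error attainable with $k$ columns is

$$\sigma_k(y)=\min_{\|x\|_0\le k}\|y-Ax\|. \tag{1}$$

This combinatorial problem is usually replaced by the minimization of

$$F_y(x)=\tfrac12\|y-Ax\|^2+\psi(x), \tag{2}$$

most often with $\psi=\lambda\|\cdot\|_1$.

Selesnick and Farshchian [21] showed that a non-separable penalty can be non-convex and still leave $F_y$ convex, even when $A$ is wide. They closed by asking whether other penalties of this kind are more effective. We study that question over the whole class. The penalty may depend arbitrarily on $A$, but not on $y$, and $F_y$ must be convex.

Fix $C>1$. Whenever $\sigma_k(y)\le\varepsilon$, we require every minimizer to have residual at most $C\varepsilon$ and at most $K$ non-zero entries. Let $K^*$ be the least $K$ achievable for all matrices with $N$ columns. The main result is that, for every $\eta\in(0,1)$,

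$$c\,(k^3\log^2N)^{1-\eta}\;\le\;K^*\;\le\;c'\,k^3\log^2N \qquad\text{if } N\ge(2k)^\nu. \tag{3}$$

Here $\nu$ depends only on $\eta$, and $c,c'>0$ depend only on $\eta$ and $C$.

The upper bound (Theorem 1) holds for all $N\ge2$. Its penalty is obtained by a probabilistic argument, and we give no efficient way to evaluate it. By contrast, the $\ell_1$ norm and the penalties of [20], [21] can require $K\ge N-3$ when $k=2$.

The lower bound (Theorem 2) holds for a specially constructed tight frame of redundancy at most two. It implies that, for some frames, no convex objective of the form (2) approximates $\ell_0$-regularized least squares within a certain fixed power of $N$. It is also a stronger restriction than continuity of the solution, which costs at most $O(k^2\log N)$ terms when $C\ge13$ (Section VI-C).

### A. Related work

Convex objectives with non-convex penalties go back to Blake and Zisserman [7] and Nikolova [18]. The construction of [21] was followed by the generalized minimax-concave (GMC) penalty [20] and its extensions [1]. Error bounds and solution sets for GMC are studied in [15], [24], and limitations of norm penalties in [5].

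The usual sparsity guarantees involve the conditioning of $A$. This is so for concave regularization [23], greedy selection [17], and hard thresholding [3]. Computational barriers are studied in [13], [14]. In particular, under a complexity assumption, efficient algorithms must lose a factor $2^{\log^{1-\delta}N}$ in sparsity [13]. Such results do not constrain penalties that are expensive to evaluate. We know of no earlier version of either bound in (3).

Our penalty has the form of the Q-aggregation criterion [11]. That work finds sparse *approximate* minimizers. Our task is to choose the weights so that the *exact* minimizer is sparse for all data at once. Related uses of weights appear in mesh generation [9] and graph decomposition [16].

The lower bound uses an expander inequality from [6] and the perturbation argument of Brøndsted and Rockafellar [8]. Encoding a word by indicator vectors with consistent marginals is a device from hardness reductions such as [12].

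### B. Notation

We write $\|\cdot\|$ for the $\ell_2$ norm, $\|x\|_0$ for the number of non-zero entries, $\mathbf e_a$ for a standard basis vector, and $[n]=\{1,\dots,n\}$. Logarithms are natural. Dictionaries have $N\ge2$ columns, none of them zero. For a map $f$ between finite sets, define $(f_\#z)(b)=\sum_{a:f(a)=b}z(a)$. Note that $\|f_\#z\|_1\le\|z\|_1$.

## II. Convexity-Preserving Penalties

**Definition 1.** *A proper lower semicontinuous function $\psi\colon\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is convexity-preserving for $A$ if $F_y$ is convex for every $y$.*

**Property 1** (with parameters $k,K,C,\varepsilon$). *For every $y$ with $\sigma_k(y)\le\varepsilon$, the function $F_y$ has a minimizer, and every minimizer $x$ satisfies*

$$\|x\|_0\le K,\qquad \|y-Ax\|\le C\varepsilon .$$

The requirement covers every minimizer because a convex solver may return any of them. Otherwise the question is empty: the best $k$-term approximation is always among the minimizers of the convex envelope of the constrained problem.

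Replacing $\psi$ by $\alpha^2\psi(\cdot/\alpha)$ scales the data, the minimizers, and $\varepsilon$ by $\alpha$. Hence the value of $\varepsilon>0$ is immaterial, as is an overall scaling of $A$.

The penalties of [20], [21] subtract from $\lambda\|x\|_1$ a function of $Bx$, where $\ker A\subseteq\ker B$. The following elementary example therefore applies to them.

**Proposition 1.** *For $N\ge4$ there is a matrix $A$ with unit-norm columns such that, if $\psi(x)=\lambda\|x\|_1-S(Ax)$ with $\lambda>0$ satisfies Property 1 for $k=2$, then $K\ge N-3$.*

*Proof.* Let $M=N-2$, $v=(0,1,\dots,1)/\sqrt{M-1}$, and $\delta=1/(8\sqrt M)$. Set $A=[I,a_+,a_-]$ with $a_\pm=\mathbf e_1\cos\delta\pm v\sin\delta$. Then $y=tv$ has $\sigma_2(y)=0$.

Let $x$ be a minimizer and $u=Ax$. For large $t$, the entries $u_2,\dots,u_M$ are at least $t/(2\sqrt{M-1})$. Comparison with $(u,0,0)$ gives $\|x\|_1\le\|u\|_1\le2t\sqrt M$. So $a_\pm$ contribute at most $t/(4\sqrt{M-1})$ to each of these entries, and $x_2,\dots,x_M$ are non-zero. □

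## III. Ties Among Randomly Shifted Affine Functions

The sparsity of our minimizer will be governed by the number of affine functions that tie for a maximum. This section bounds that number independently of the dimension and of the number of functions.

Let $b\ge1$. Let $v_1,\dots,v_n$ be vectors in a Euclidean space with $\|v_i\|\le b/2$, and let $a_i\in\mathbb R$. Define

$$l_i(\theta)=\langle v_i,\theta\rangle+a_i,\qquad w_i(\theta)=\frac{e^{l_i(\theta)}}{\sum_j e^{l_j(\theta)}}.$$

The first lemma bounds a Shtarkov sum [22] by the regret of online gradient descent [25].

**Lemma 1.** *For every $m\ge1$,*

$$\sum_{(i_1,\dots,i_m)\in[n]^m}\ \max_{\|\theta\|\le1}\ \prod_{t=1}^m w_{i_t}(\theta)\le e^{b\sqrt m}.$$

*Proof.* Fix a sequence. Each $f_t=-\log w_{i_t}$ is convex, with gradient of norm at most $b$. Set $\alpha=1/(b\sqrt m)$, $\theta_1=0$, and $\theta_{t+1}=\theta_t-\alpha\nabla f_t(\theta_t)$. Convexity gives

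$$f_t(\theta_t)-f_t(\theta)\le\frac{\|\theta_t-\theta\|^2-\|\theta_{t+1}-\theta\|^2}{2\alpha}+\frac{\alpha b^2}{2}.$$

Summing over $t$ yields $\prod_t w_{i_t}(\theta)\le e^{b\sqrt m}\prod_t w_{i_t}(\theta_t)$ for $\|\theta\|\le1$. Since $\theta_t$ depends only on $i_1,\dots,i_{t-1}$, the last product sums to one over all sequences. □

**Lemma 2.** *Let $\gamma_1,\dots,\gamma_n$ be independent Gumbel variables, $\Pr(\gamma_i\le t)=\exp(-e^{-t})$. Let $I(\theta)$ be the set of indices maximizing $l_i(\theta)+\gamma_i$. Almost surely, the family $(v_i)_{i\in I(\theta)}$ is affinely independent for every $\theta$. Moreover,*

$$\Pr\bigl(|I(\theta)|>401b^2\text{ for some }\|\theta\|\le1\bigr)\le e^{-b}. \tag{4}$$

*Proof.* For each affinely dependent subfamily, fix a non-zero $\alpha$ with $\sum\alpha_iv_i=0$ and $\sum\alpha_i=0$. A tie in that subfamily forces $\sum\alpha_i(a_i+\gamma_i)=0$, which has probability zero. This proves the first claim.

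Suppose $|I(\theta_0)|>401b^2$ with $\|\theta_0\|\le1$. Let $\theta$ be the point of least norm in the polyhedron $\{\theta:I(\theta)\supseteq I(\theta_0)\}$. Put $I=I(\theta)$, and let $W_I$ be the span of the differences $v_i-v_j$ with $i,j\in I$. Then $\theta\in W_I$. Otherwise, a small move toward its projection onto $W_I$ would preserve the set of maximizers and reduce the norm.

It therefore suffices to sum the probabilities of the events

$$\mathcal E_I=\{I(\theta)=I\text{ for some }\theta\in W_I,\ \|\theta\|\le1\}$$

over affinely independent families $I$ with $d=|I|-1>400b^2$.

The map $(\theta,\tau)\mapsto(\tau-l_i(\theta))_{i\in I}$ is an affine bijection from $W_I\times\mathbb R$ to $\mathbb R^I$. By Hadamard's inequality, its Jacobian is at most $b^d$. Use it to parametrize $(\gamma_i)_{i\in I}$. The event $\mathcal E_I$ requires $\|\theta\|\le1$ and $\gamma_j<\tau-l_j(\theta)$ for $j\notin I$. With $\theta$ ranging over the unit ball of $W_I$, we obtain

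$$\Pr(\mathcal E_I)\le b^d\int\!\!\int_{\mathbb R}\prod_{i\in I}e^{l_i(\theta)-\tau}\exp\Bigl(-\sum_{j=1}^n e^{l_j(\theta)-\tau}\Bigr)d\tau\,d\theta
=b^d\,d!\int\prod_{i\in I}w_i(\theta)\,d\theta .$$

The ball has volume at most $(2\pi e/d)^{d/2}$, and each $I$ has $(d+1)!$ orderings. Hence Lemma 1 gives

$$\sum_{|I|=d+1}\Pr(\mathcal E_I)\le\bigl(b\sqrt{2\pi e/d}\bigr)^d e^{b\sqrt{d+1}}\le(0.21\,e^{0.1})^d\le4^{-d}.$$

Summing over $d>400b^2$ proves (4). □

## IV. A Penalty for an Arbitrary Dictionary

### A. Sites and costs

For each non-empty $S\subseteq[N]$, fix an orthonormal basis of the span $V_S$ of the columns indexed by $S$. A *site* is a pair $i=(S,p)$, where $p$ is an integer combination of this basis. Its *position* is $p_i=p$ and its *order* is $j_i=|S|$. Let $x_i$ be the vector of least norm that is supported on $S$ and satisfies $Ax_i=p_i$. We use three facts.

1) Every point of $V_S$ is within squared distance $|S|/4$ of a site $(S,p)$.
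2) There is a constant $\kappa=\kappa(A)$ with $\|x_i\|\le\kappa\|p_i\|$ for all $i$.
3) Bounded sets contain finitely many sites. A ball of radius $24\sqrt N$ contains at most $N^t(49\sqrt N)^t\le N^{8t}$ sites of order at most $t$.

Given costs $c_i$, define the power distance

$$\pi_i(z)=c_i+\tfrac14\|z-p_i\|^2 .$$

**Lemma 3.** *There are costs with $j_i\le c_i\le3j_i$ having the following property. Let $i$ be a site, let $t\in[j_i,N]$ be an integer, and let $\mathcal B$ be the closed ball of radius $12\sqrt t$ about $p_i$. For every $z\in\mathcal B$, the sites that minimize the power distance to $z$, among those in $\mathcal B$, have affinely independent positions and number at most $C_1t^2\log^2N$. Here $C_1$ is an absolute constant.*

*Proof.* Let $\beta=13\log N$ and $c_i=2j_i-\gamma_i/\beta$, with independent Gumbel variables $\gamma_i$. Fix $(i,t)$, put $r=12\sqrt t$, and write $z=p_i+r\theta$. Up to a term independent of $i'$, the quantity $-\beta\pi_{i'}(z)$ has the form $l_{i'}(\theta)+\gamma_{i'}$ with

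$$v_{i'}=\tfrac12\beta r\,(p_{i'}-p_i).$$

So Lemma 2 applies to the sites in $\mathcal B$, with $b=144\beta t$.

Let $E(i,t)$ be the event that $|\gamma_i|>\beta t$, or that for some $z\in\mathcal B$ the minimizing sites are affinely dependent or number more than $401b^2$. Its probability is at most $3e^{-\beta t}$. It depends only on the finitely many variables of sites in $\mathcal B$. By outer regularity, enlarge it to an open set in those variables, of probability at most $4e^{-\beta t}\le N^{-11t}$.

Two events share a variable only if their centers are within $24\sqrt N$. By fact 3, the events sharing a variable with a given event have total probability at most

$$\sum_{t\ge1}N^{8t}N^{-11t}\le\tfrac17 .$$

The Lovász local lemma [2], with weights equal to twice the probabilities, applies whenever such sums are at most $1/4$. Thus any finite family of these events can be avoided.

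Such a family can also be avoided within the compact set $\prod_i[-\beta j_i,\beta j_i]$. To see this, first add $E(i,j_i)$ for every site that the family involves, and afterwards set all other variables to zero. Since the events are open, compactness gives a point avoiding all of them. □

### B. The penalty

Fix costs as in Lemma 3 and define

$$\psi(x)=\inf\Bigl\{\sum_i\mu_i\bigl(c_i+\tfrac14\|A(x_i-x)\|^2\bigr):\ \sum_i\mu_ix_i=x\Bigr\}, \tag{5}$$

where $\mu$ ranges over finitely supported probability vectors. Thus $\psi(x)$ measures the cheapest unbiased random rounding of $x$ to the vectors $x_i$.

**Lemma 4.** *The function $\psi$ is finite, continuous and non-negative, and $\psi+\frac14\|A\cdot\|^2$ is convex. Each $F_y$ has a minimizer. If $\hat x$ is a minimizer and $z=2y-A\hat x$, then*

$$\hat x\in\operatorname{conv}\{x_i:i\in I(z)\},\qquad I(z)=\arg\min_i\pi_i(z). \tag{6}$$

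*Proof.* The sites of order one give arbitrarily large multiples of each $\pm\mathbf e_n$, so $\psi$ is finite. It is clearly non-negative. Expanding the square shows that

$$G(x):=\psi(x)+\tfrac14\|Ax\|^2=\inf\Bigl\{\sum_i\mu_i\bigl(c_i+\tfrac14\|p_i\|^2\bigr):\sum_i\mu_ix_i=x\Bigr\}.$$

This function is convex, hence continuous. By fact 2, $G(x)\ge\|x\|^2/(4\kappa^2)$. Therefore

$$F_y(x)=\tfrac12\|y\|^2-\langle y,Ax\rangle+\tfrac14\|Ax\|^2+G(x) \tag{7}$$

is convex and has a minimizer.

The optimality condition for (7) is $\frac12A^{\mathsf T}z\in\partial G(\hat x)$. So $\hat x$ minimizes

$$G(x)-\tfrac12\langle z,Ax\rangle+\tfrac14\|z\|^2=\inf\Bigl\{\sum_i\mu_i\pi_i(z):\sum_i\mu_ix_i=x\Bigr\},$$

whose minimum value is $\pi_*=\min_i\pi_i(z)$. By facts 2 and 3, $I(z)$ is finite, and there is $\delta>0$ with $\pi_i(z)-\pi_*\ge\delta(1+\|x_i\|)$ for $i\notin I(z)$. Along a minimizing sequence of representations of $\hat x$, we thus have $\sum_{i\notin I(z)}\mu_i(1+\|x_i\|)\to0$. This proves (6). □

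**Theorem 1.** *For every dictionary $A$ and every $\lambda>0$, there is a continuous convexity-preserving penalty $\psi\colon\mathbb R^N\to[0,\infty)$ with the following properties. For every $y$, the minimizer $\hat x$ of $F_y$ is unique. It depends continuously on $y$ and satisfies*

$$\|y-A\hat x\|^2\le\lambda^2s,\qquad\|\hat x\|_0\le C_0\,s^3\log^2N, \tag{8}$$

*where $C_0$ is an absolute constant and*

$$s=\min_{1\le k\le N}\bigl\{k+\sigma_k(y)^2/\lambda^2\bigr\}.$$

*Proof.* By scaling, assume $\lambda^2=7$, and use (5). Let $k$ attain the minimum defining $s$. By fact 1, some site $i$ of order $k$ has $\|y-p_i\|^2\le\sigma_k(y)^2+k/4$. Since $\psi\ge0$ and $\psi(x_i)\le3k$,

$$\|y-A\hat x\|^2\le2F_y(x_i)\le\sigma_k(y)^2+k/4+6k\le7s .$$

For the other claims, replace $y$ by its projection onto the range of $A$, and choose $k$ and $i$ accordingly. This preserves the minimizers, does not increase $s$, and ensures $s\le N$.

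The point $z=2y-A\hat x$ satisfies $\|z-p_i\|\le2\sqrt{7s}$. Hence every $i'\in I(z)$ satisfies

$$j_{i'}+\tfrac14\|z-p_{i'}\|^2\le\pi_i(z)\le10s .$$

It follows that $j_{i'}\le10s$ and $\|p_{i'}-p_i\|\le\sqrt{40s}+\sqrt{28s}\le12\sqrt s$.

Apply Lemma 3 with $t=\lceil s\rceil\le2s$. The set $I(z)$ has at most $4C_1s^2\log^2N$ elements. Each has order at most $10s$, so (6) gives the sparsity bound.

By (7), all minimizers have the same image $A\hat x$, and hence the same $z$. The positions in $I(z)$ are affinely independent, so $A$ is injective on the convex hull in (6). This proves uniqueness. The map $y\mapsto\hat x$ is locally bounded and has a closed graph, so it is continuous. □

Note that the penalty in Theorem 1 does not depend on $k$.

**Corollary 1.** *For every dictionary, $k\in[N]$, $C>1$ and $\varepsilon>0$, some convexity-preserving penalty satisfies Property 1 with*

$$K\le C_0\Bigl(\frac{C^2}{C^2-1}\Bigr)^3k^3\log^2N .$$

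*Proof.* Take $\lambda^2=(C^2-1)\varepsilon^2/k$. If $\sigma_k(y)\le\varepsilon$, then $s\le kC^2/(C^2-1)$. □

## V. Construction of a Tight Frame

We now build a dictionary that encodes messages by sparse vectors. Changing one letter of the message will move the data slightly, but will force a large change in any sparse representation. Auxiliary symbols from Sections III and IV are reused.

### A. Hash functions

Let $\Delta\ge2$ and $Q\ge2^{18}$ be integers, and let $D=16\Delta$. The following is the expander inequality of [6]. We include its proof.

**Lemma 5.** *There are maps $f_1,\dots,f_D\colon[Q]^\Delta\to[Q]$ such that every $z\in\mathbb R^{[Q]^\Delta}$ with $\|z\|_0\le\sqrt Q$ satisfies*

$$\sum_{i=1}^D\|(f_i)_\#z\|_1\ge\frac D2\|z\|_1 .$$

*Proof.* Choose the maps uniformly at random. For a set of $s\le\sqrt Q$ points, reveal its $Ds$ hash values one at a time. Each repeats an earlier value of the same map with conditional probability at most $Q^{-1/2}$. The probability that some such set has more than $Ds/4$ repeats is at most

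$$\sum_{s\ge1}Q^{\Delta s}2^{Ds}Q^{-Ds/8}=\sum_{s\ge1}(2^{16}/Q)^{\Delta s}<1 .$$

Fix maps for which this does not occur.

Order the non-zero entries $z_1,z_2,\dots$ by decreasing magnitude. Let $r_t$ count the repeats at the $t$-th point. Since $\sum_{t\le s}r_t\le Ds/4$ for every $s$, summation by parts gives $\sum_tr_t|z_t|\le\frac D4\|z\|_1$. By the triangle inequality, the sum in the lemma is at least $\sum_t(D-2r_t)|z_t|$. □

### B. A sparse code

Let $Q=q^r$, and regard a *symbol* in $[Q]$ as a string of $r$ *letters* in $[q]$. Fix $h\ge0$. A *message* $\xi\in[q]^n$, where $n=r\Delta^{h+1}$, is then a word of $\Delta^{h+1}$ symbols.

Place this word at the root of the complete $D$-ary tree of depth $h$. At each node, cut the word into *blocks* of $\Delta$ symbols. The $i$-th child receives the word obtained by applying $f_i$ to every block. The total number of blocks is

$$m_h=\sum_{j=0}^hD^j\Delta^{h-j}\in[D^h,2D^h].$$

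Index the coordinates of $\mathbb R^{N_0}$, where $N_0=m_hQ^\Delta$, by pairs consisting of a block and a possible content of that block. Write $z_B$ for the part of $z$ belonging to block $B$. We define two linear maps.

- For $v\in[n]$, let $B$ be the root block containing the $v$-th letter. Then $\Pi_vz\in\mathbb R^q$ is the marginal of $z_B$ on that letter. The map $\Pi$ stacks the $\Pi_v$.
- Let $B$ be a block at a non-leaf node, and let $i\in[D]$. The $i$-th hash of $B$ occupies a fixed position in a block $B_i$ of the $i$-th child. Subtract the marginal of $z_{B_i}$ on that position from $(f_i)_\#z_B$. The map $H$ stacks these differences. It has at most $m_hDQ$ rows.

Let $\chi(\xi)\in\{0,1\}^{N_0}$ indicate the actual content of every block. Then

$$\|\chi(\xi)\|_0=m_h,\qquad H\chi(\xi)=0,\qquad\Pi_v\chi(\xi)=\mathbf e_{\xi_v}. \tag{9}$$

**Lemma 6.** *Let $\rho=(D/2)^h$. If $\|z\|_0\le\sqrt Q$, then for every $v$,*

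$$\|\Pi_vz\|_1\le\|z\|_1/\rho+\|Hz\|_1 .$$

*Proof.* Start at the root block containing letter $v$ and follow the maps $B\mapsto B_i$. This selects one block at each node. Let $a_j$ be the sum of $\|z_B\|_1$ over the selected blocks at depth $j$. Lemma 5 gives $\frac D2a_j\le a_{j+1}+d_j$, where $d_j$ is the $\ell_1$ norm of the part of $Hz$ linking depths $j$ and $j+1$. Hence $\|\Pi_vz\|_1\le a_0\le a_h/\rho+\sum_jd_j$. □

### C. The frame

Fix $\eta\in(0,1)$, $C\ge1$, $k\ge1$ and $N\ge(2k)^\nu$. Choose $\Delta=\Delta(\eta)$ so that $D\ge2^{10/\eta}$. Set

$$X=k^3\log^2N,\qquad q=2^{18}\lceil X\rceil^6,\qquad R=8C .$$

Let $h$ and $r$ be the largest integers with $m_h\le k$ and $q^{r\Delta}\le\sqrt N$.

Note that $n\le\Delta k\log N$. If $\nu=\nu(\eta)$ is large enough, each of $k,D,X,q,n$ is at most $N^{1/(20\Delta)}$. In particular, $r\ge1$ and $r\ge\log N/(4\Delta\log q)$. Also $D^h>k/(2D)$ and $32^h\le k^{\eta/2}$. Therefore

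$$\rho n=r\Delta\,D^{2h}32^{-h}\ge c_\eta\,k^{2-\eta/2}\,\frac{\log N}{\log X}. \tag{10}$$

Define

$$A_0=\begin{bmatrix}(R/\sqrt n)\,\Pi\\[2pt] I/(2\sqrt k)\\[2pt] 8C\sqrt{kDQ}\;H\end{bmatrix}.$$

It has $M_0\le3N^{0.6}$ rows and $N_0\le k\sqrt N$ columns. Put $M=N-N_0$. For $\nu$ large enough, $M\ge N/2\ge4M_0Xn^2$.

Let $U$ be the orthogonal discrete cosine matrix of size $M$. Its entries have magnitude at most $\sqrt{2/M}$. Choose $p$ larger than the largest eigenvalue of $A_0A_0^{\mathsf T}$, and set

$$A=\left[\begin{pmatrix}A_0\\0\end{pmatrix},\ \begin{pmatrix}(pI-A_0A_0^{\mathsf T})^{1/2}&0\\0&\sqrt p\,I\end{pmatrix}U\right]\in\mathbb R^{M\times N}. \tag{11}$$

Then $AA^{\mathsf T}=pI$. Write $x=(x',x'')$ with $x'\in\mathbb R^{N_0}$. The next lemma shows that the added columns are of little use to sparse vectors.

**Lemma 7.** *If $\|x\|_0\le X$, then $Ax=(A_0x'+b_1,\ b_2)$ with $\|b_1\|\le\|b_2\|/n$. For such $x$, $Ax=0$ implies $x=0$.*

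*Proof.* The first $M_0$ entries of $Ux''$ have squared norm at most $\vartheta\|x''\|^2$, where $\vartheta=2M_0X/M\le1/(2n^2)$. Hence $\|b_1\|^2\le p\vartheta\|x''\|^2$ and $\|b_2\|^2\ge p(1-\vartheta)\|x''\|^2$. Both claims follow, since $A_0$ is injective. □

## VI. The Lower Bound

Let $A$ be given by (11). Suppose a convexity-preserving $\psi$ satisfies Property 1 with $\varepsilon=1$ and an integer $K\le X$.

Let $y_\xi\in\mathbb R^M$ equal $(R/\sqrt n)\Pi\chi(\xi)$ on the first group of rows of $A_0$, and zero elsewhere. Let $P$ select the second group of rows. By (9),

$$\sigma_k(y_\xi+P^{\mathsf T}w)\le1\qquad\text{whenever }\|w\|\le\tfrac12 . \tag{12}$$

Let $x$ be a minimizer for such data. In Lemma 7 we have $\|b_2\|\le C$, so $\|b_1\|\le C/n$. Thus $A_0x'$ is within $2C$ of the first $M_0$ entries of the data. Consequently,

$$\sum_v\|\Pi_vx'-\mathbf e_{\xi_v}\|^2\le\frac n{16},\qquad\|Hx'\|_1\le\frac14,\qquad\Bigl\|PAx-\frac{x'}{2\sqrt k}\Bigr\|\le\frac Cn. \tag{13}$$

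Also $K\ge1$, because $\|y_\xi\|=R>C$.

### A. Near-minimizers

For each message, fix a minimizer $x_\xi$ of $F_{y_\xi}$. Call $x$ a *near-minimizer* at $\xi$ if

$$F_{y_\xi}(x)\le F_{y_\xi}(x_\xi)+16R^2/n .$$

The near-minimizers at $\xi$ form a convex set.

**Lemma 8.** *There is a message $\xi$ with the following property. For every $T\subseteq[N_0]$ with $|T|\le4K^2$, some $K$-sparse near-minimizer $x$ at $\xi$, which is one of the vectors $x_\zeta$, satisfies*

$$\sum_{i\notin T}|x'_i|\ge\rho/4 .$$

*Proof.* Choose $\xi\in[q]^n$, $v\in[n]$ and $a\in[q]$ independently and uniformly. Let $\zeta$ be $\xi$ with its $v$-th letter replaced by $a$. Define

$$\Gamma=\langle y_\xi-y_\zeta,\ Ax_\xi-Ax_\zeta\rangle .$$

This is the sum of the two non-negative numbers $F_{y_\xi}(x_\zeta)-F_{y_\xi}(x_\xi)$ and $F_{y_\zeta}(x_\xi)-F_{y_\zeta}(x_\zeta)$.

The pair $(\xi,\zeta)$ is exchangeable. Moreover, $\|\mathbb E[y_\xi-y_\zeta\mid\xi]\|\le R/n$ and $\|Ax_\xi\|\le2R$. Hence

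$$\mathbb E\,\Gamma=2\,\mathbb E\langle y_\xi-y_\zeta,\ Ax_\xi\rangle\le4R^2/n .$$

So $x_\zeta$ is a near-minimizer at $\xi$ with probability at least $3/4$. Since $v$ is independent of $\zeta$, (13) shows that $(\Pi_vx'_\zeta)(a)\ge1/2$ with probability at least $3/4$.

Fix $\xi$ and $v$ for which both statements hold for at least $q/2$ letters $a$. Write $z^a=x'_\zeta$ for these letters. Join two distinct letters $a,\tilde a$ if $(\Pi_vz^a)(\tilde a)\ne0$. Each $\Pi_vz^a$ is $K$-sparse, so this graph has average degree at most $2K$. By Turán's theorem, it has an independent set of size at least $q/(4K+2)$. Keep $4K^2+1$ letters from that set.

Given $T$, there is a combination $z=\sum_a\alpha_az^a$ of these vectors that vanishes on $T$ and has $\|\alpha\|_1=1$. Independence in the graph gives $\|\Pi_vz\|_1\ge1/2$. Also $\|Hz\|_1\le1/4$ and $\|z\|_0\le5K^3\le\sqrt Q$. Lemma 6 now yields

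$$\rho/4\le\|z\|_1\le\max_a\sum_{i\notin T}|z^a_i| .\qquad\square$$

**Lemma 9.** *Let $\xi$ be as in Lemma 8, and let $L=1+\log K$. Some convex combination $\bar x$ of the vectors $x_\zeta$ is a near-minimizer at $\xi$ and satisfies*

$$\|\bar x'-z\|\ge\frac{\rho}{40L\sqrt K}\qquad\text{for every $K$-sparse }z. \tag{14}$$

*Proof.* Put $x^0=x_\xi$, and write $z^j=(x^j)'$. At step $j\ge1$, obtain $x^j$ from Lemma 8, taking $T$ to be the union of the supports of $z^0,\dots,z^{j-1}$. Since $\sum_{s\le K}1/s\le L$, there are $s_j\in[K]$ and a set $Z_j$ of $s_j$ coordinates outside $T$ such that

$$|z^j_i|\ge\frac{\rho}{4Ls_j},\qquad i\in Z_j .$$

Stop when $\sum_js_j\ge4K$. There are at most $4K$ steps, so $|T|\le4K^2$ at each one. The sets $Z_j$ are disjoint, and $\sum_js_j\le5K$.

With independent uniform bits $\delta_j\in\{0,1\}$, set

$$\bar x=x^0+\sum_j\delta_j\frac{s_j}{5K}(x^j-x^0).$$

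This is a convex combination of near-minimizers. For $i\in Z_j$, we have $z^0_i=0$, so flipping $\delta_j$ changes $\bar x'_i$ by at least $\rho/(20LK)$. Hence $|\bar x'_i|\ge\rho/(40LK)$ with probability at least $1/2$.

For some choice of the bits, at least $2K$ coordinates are this large. A $K$-sparse vector vanishes on at least $K$ of them, which proves (14). □

### B. The bound

It remains to show that every near-minimizer is close to an exact minimizer for nearby data.

**Theorem 2.** *For every $\eta\in(0,1)$ there are $\nu,c>0$ with the following property. For all $k\ge1$, $N\ge(2k)^\nu$ and $C\ge1$, there is $A\in\mathbb R^{M\times N}$, with $M\ge N/2$ and $AA^{\mathsf T}=I$, such that every convexity-preserving penalty satisfying Property 1, for any $\varepsilon>0$, has*

$$K\ge c\,C^{-4}\,(k^3\log^2N)^{1-\eta}. \tag{15}$$

*Proof.* By scaling, it suffices to treat the frame (11) with $\varepsilon=1$. We may assume $K\le X$. Take $\xi$ and $\bar x$ from Lemma 9, and write $y=y_\xi$.

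The minimizers of $F_y$ are $K$-sparse and have bounded images. By Lemma 7 they form a bounded set. Hence all sublevel sets of $F_y$ are bounded [19, Cor. 8.7.1], and

$$F_y(x)+\tfrac12\|PA(x-\bar x)\|$$

has a minimizer $\tilde x$. Comparison with $x=\bar x$ gives

$$\|PA(\tilde x-\bar x)\|\le32R^2/n . \tag{16}$$

By the subdifferential sum rule, $A^{\mathsf T}P^{\mathsf T}w\in\partial F_y(\tilde x)$ for some $\|w\|\le1/2$. That is, $\tilde x$ minimizes $F_{y+P^{\mathsf T}w}$. By (12), it is $K$-sparse.

The last inequality of (13) holds for $\tilde x$ and, by convexity, for $\bar x$. Combining it with (14) and (16),

$$\frac1{2\sqrt k}\cdot\frac{\rho}{40L\sqrt K}\le\frac{32R^2+2C}{n}\le\frac{33R^2}{n}.$$

Thus $K\ge(\rho n)^2/\bigl((2640R^2L)^2k\bigr)$. Since $L\le1+\log X$ and $k^3\le X$, (10) gives

$$K\ge c'_\eta\,C^{-4}\,\frac{X^{1-\eta/3}}{\log^4X}.$$

This implies (15). □

Corollary 1 and Theorem 2 together prove (3).

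**Corollary 2.** *There is an absolute constant $c>0$ such that, for all large $N$, some tight frame with $N$ columns has the following property. Let $\lambda>0$ and $J_y(x)=\|y-Ax\|^2+\lambda^2\|x\|_0$. For every convexity-preserving penalty such that $F_y$ always has a minimizer, there are data $y$ and a minimizer $\hat x$ of $F_y$ with*

$$J_y(\hat x)>N^c\min_xJ_y(x).$$

*Proof.* Apply Theorem 2 with $\eta=1/3$, $k=\lfloor N^{1/\nu}/2\rfloor$ and $C^2=2k^{1/4}$. Suppose $J_y(\hat x)\le k^{1/4}\min J_y$ for all data and all minimizers. Then Property 1 holds with $\varepsilon=\lambda\sqrt k$ and $K\le2k^{5/4}$. But (15) requires $K$ to be at least a constant times $k^{3/2}$. This is a contradiction for large $N$. □

### C. Remark

One motive for convexity is that the solution should not vary abruptly. Continuity alone, however, does not account for (15), as the following standard argument shows.

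Take $\varepsilon=1$ and $\mathcal X=\{Ax:\|x\|_0\le k\}$. A random linear map $\Phi$ into $\mathbb R^d$, with $d=O(k\log N)$, preserves distances in $\mathcal X$ within a factor of two [4]. As in [10], extend $\Phi|_{\mathcal X}$ to a 2-Lipschitz map $\varphi$ on $\mathbb R^M$ by Kirszbraun's theorem. Triangulate $\mathbb R^d$ by simplices of diameter at most one. Assign to each vertex $v$ a $k$-sparse $x_v$ minimizing $\|\Phi Ax_v-v\|$, interpolate linearly, and compose with $\varphi$.

The resulting map is continuous, and its values are $k(d+1)$-sparse. Suppose $y$ is within distance one of $u\in\mathcal X$. Each vertex used is within 3 of $\Phi u$, so $\|Ax_v-u\|\le12$. The residual is therefore at most 13, with only $O(k^2\log N)$ terms.

## VII. Conclusion

For a fixed residual factor $C>1$ and $N$ at least a sufficiently large power of $2k$, the worst-case sparsity achievable by a convex regularized least-squares objective is $k^3\log^2N$, up to an arbitrarily small loss in the exponents. A suitable non-separable penalty thus removes all dependence on the conditioning of the dictionary, while no penalty avoids the cubic dependence on $k$.

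The lower bound concerns worst-case data and a constructed frame whose columns need not have equal norms. It does not describe typical noise or standard transforms. Two questions remain open here: for which dictionaries a penalty with the guarantee (8) can be evaluated efficiently, and whether the penalty itself can be chosen convex.
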